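# f-DISSIMILARITY IN LARGE SAMPLES: THE AFFINITIES THAT GOVERN A DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A statistician choosing between two sources of data wants to know how many observations of one are worth $M$ observations of the other. When more than two distributions are possible, the usual guides are the distances between pairs of them. Györfi and Nemetz [4] warned that pairs may miss something, and studied instead the f-dissimilarities, which generalize Matusita's affinity of several distributions [7]. Their warning raises two questions:

(i) On which measures of separation does a given decision problem depend?

(ii) For which problems are pairwise distances enough?

We answer both in large samples, for every problem with finitely many states and actions, when the likelihood ratios are bounded.

Throughout, an *experiment* $E=(P_1,\dots,P_n)$, $n\ge2$, consists of probability measures with $P_i\le CP_j$ for all $i,j$ and some $C$. Its density vector $p=(p_1,\dots,p_n)$ with respect to an equivalent measure $\mu$ takes values in $O=(0,\infty)^n$. We call $E$ *identifiable* if the $P_i$ are distinct, and *finite* if it has finitely many outcomes. Independent products are written $EF$ and $E^N$. Vectors are multiplied coordinatewise, $s^\alpha=\prod_k s_k^{\alpha_k}$, the $e_k$ are the unit vectors, and $\mathbf 1=\sum_k e_k$.

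DEFINITION 1. Let $\mathcal C$ be a class of convex functions on $O$, homogeneous of degree one. Put

$$D_f(E)=\int f(p)\,d\mu,\qquad f_t(s)=f(ts).\tag{1}$$

We write $E\succeq_{\mathcal C}F$ if $D_{f_t}(E)\ge D_{f_t}(F)$ for all $f\in\mathcal C$ and $t\in O$. The least $N$ with $E^N\succeq_{\mathcal C}F^M$ is denoted by $N_{\mathcal C}(M)$.

A *finite decision problem* is a finite set $\mathcal U\subset\mathbb R^n$ of actions, where $u_k$ is the payoff of $u$ in state $k$. Its function is

$$f(s)=\max_{u\in\mathcal U}\langle u,s\rangle ,\tag{2}$$

and $D_{f_t}$ is the Bayes payoff for the prior weights $t$. By separation, $E\succeq_{\{f\}}F$ means that every decision rule based on $F$ is matched or beaten, in every state, by a rule based on $E$.

DEFINITION 2. Let $\Gamma$ be the compact set of triples $\gamma=(i,w,z)$, where $i$ is a state, $w$ is a probability vector with $w_i=0$, and $-1+1/n\le z\le\infty$. Put $S(\gamma)=\{i\}\cup\{j:w_j>0\}$ and

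$$L_\gamma(s)=\log s_i-\sum_jw_j\log s_j,\qquad R_\gamma(E)=\frac1z\log\int e^{zL_\gamma(p)}dP_i ,\tag{3}$$

taking limits at $z=0$ and $z=\infty$. The *spectrum* $\sigma(\mathcal C)$ is the set of $\gamma$ for which $E\succeq_{\mathcal C}F$ always implies $R_\gamma(E)\ge R_\gamma(F)$.

For finite $z$ the integral in (3) equals $\int p^\alpha d\mu$, where $\alpha=(1+z)e_i-zw$ is the *exponent* of $\gamma$. For $z<0$ this is Matusita's affinity of the distributions in $S(\gamma)$, weighted as in [13]. For $w=e_j$, $R_\gamma$ is the Rényi divergence of order $1+z$ of $P_i$ from $P_j$.

Mu, Pomatto, Strack and Tamuz [9] showed that Rényi divergences govern the large-sample comparison of experiments with two states. Farooq, Fritz, Haapasalo and Tomamichel [2] treated finite experiments with $n$ states by means of the whole family (3), and Haapasalo [5] passed to continuous sample spaces. These theorems require superiority in all decision problems at once, so they do not tell which affinities a particular problem needs. For one problem and a fixed prior, exponential rates were studied by Moscarini and Smith [8] and by Park and Lee [10]. Comparison by problems with $k$ actions goes back to Blackwell [1]; see also [12].

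We first show that, for every class $\mathcal C$ and every identifiable $E$,

$$\lim_{M\to\infty}\frac{N_{\mathcal C}(M)}M=\lambda_{\mathcal C}(E,F):=\max_{\gamma\in\sigma(\mathcal C)}\frac{R_\gamma(F)}{R_\gamma(E)},\tag{4}$$

where an empty maximum is $0$. This step adapts the method of Strassen [11] and Fritz [3] used in [2]. We give a self-contained proof.

The main work is to find the spectrum. Theorem 3 reads it off the payoff matrix of any finite decision problem. Theorem 4 deduces a dichotomy. If the matrix avoids two types of minor on three states, pairwise Rényi divergences determine (4). Otherwise, experiments with identical pairwise structure can differ in efficiency by an arbitrarily large factor. Theorem 5 finds the spectrum of Blackwell's $k$-action comparison: an affinity of Matusita's type belongs to it exactly when it involves at most $k$ distributions.

## 2. f-dissimilarity and repeated observation

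We write $E\succeq F$ when $\mathcal C$ contains all convex homogeneous functions. As in [4], Jensen's inequality gives $E\succeq F$ whenever $F$ is obtained from $E$ through a channel. By Fubini's theorem, $E\succeq_{\mathcal C}F$ implies $EG\succeq_{\mathcal C}FG$.

The quantity $R_\gamma$ is additive over products. It is continuous and nondecreasing in $z$, and Lipschitz in $w$ with a constant depending only on the bound for the likelihood ratios. Hence spectra are closed. Hölder's inequality at $z=-1+1/n$ shows that $R_\gamma(E)\ge0$, strictly if $E$ is identifiable.

LEMMA 1. (a) *If $E$ is identifiable and $A$ is finite, then $E^N\succeq A$ for some $N$ depending only on $E$ and a positive lower bound for the probabilities in $A$.*

(b) *For every $E$ there are finite experiments $E^+\succeq E\succeq E^-$ with $R_\gamma(E^\pm)$ arbitrarily close to $R_\gamma(E)$, uniformly in $\gamma$.*

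PROOF. (a) A consistent estimator turns $E^N$ into a stochastic matrix $T$ close to the identity. For large $N$ the matrix $T^{-1}A$ is stochastic, and $A=T(T^{-1}A)$.

(b) Take $\mu=P_1$ and cover the range of $p$ by small boxes. Replace $p$ by its conditional mean in its box to obtain $E^-$. Replace it by a random vertex of the box, with mean $p$, to obtain $E^+$. Jensen's inequality gives the order. As the boxes shrink, $R_\gamma(E^\pm)\to R_\gamma(E)$ for each $\gamma$. Monotonicity in $z$ and the Lipschitz bound in $w$ make the convergence uniform. ∎

By (b), membership in the spectrum may be tested on finite experiments.

Let $[s]$ denote evaluation at $s\in O$, acting on homogeneous functions. These functionals span a commutative algebra $\mathcal A$, with $[s][t]=[st]$, $[cs]=c[s]$ and unit $1=[\mathbf 1]$. Let $\mathcal A_+$ be the set of nonempty finite sums $\sum[s_x]$, and call $\sum s_x$ the *mass* of such a sum. Finite experiments correspond to the elements of mass $\mathbf 1$, and $A(f)=D_f(A)$.

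Let $\mathcal I$ be the ideal of elements vanishing on linear functions, and put

$$\mathcal P_0=\{\xi\in\mathcal I:\ \xi(f_t)\ge0\text{ for all }f\in\mathcal C,\ t\in O\}.$$

Let $\mathcal B\subset\mathcal P_0$ be the corresponding set for the class of all convex homogeneous functions.

An element $a\in\mathcal A_+$ of mass $v$ can be *padded* to the experiment $ca+[\mathbf 1-cv]$, with $c>0$ small. Thus every $\xi\in\mathcal I$ has the form $C(A-B)$ for finite experiments $A,B$ and some $C>0$. Fix the identifiable experiment $U$ and the element $J\in\mathcal B$ given by

$$U=\frac1{n+1}\sum_{k=1}^n[\mathbf 1+e_k],\qquad J=U-1 .$$

By Lemma 1(a), both $A$ and $B$ lie between $1$ and some $U^N$. Therefore

$$C(1+U+\dots+U^{N-1})J\pm\xi\in\mathcal B .\tag{5}$$

For $\xi=[s]J$, the numbers $C$ and $N$ can be chosen uniformly for $s$ in a compact set.

LEMMA 2. *Let $\Lambda$ be a linear functional on $\mathcal I$, nonnegative on $\mathcal B$, with $\Lambda(J)=1$ and $\Lambda([s]\xi)=s^\alpha\Lambda(\xi)$ for all $s,\xi$. Then there is a $\gamma$ with exponent $\alpha$ such that $\Lambda(A-B)$ and $R_\gamma(A)-R_\gamma(B)$ have the same sign for all finite experiments $A,B$.*

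PROOF. Taking $s=c\mathbf 1$ gives $\sum\alpha_k=1$. Let $\chi(a)$ be the value of $a\in\mathcal A$ on the function $s^\alpha$. For $\xi\in\mathcal I$,

$$\chi(\xi)=\Lambda(\xi J)=\chi(J)\Lambda(\xi).$$

Suppose that $\alpha$ is not a unit vector. Then $s^\alpha$ is nonlinear, so $\chi$ does not vanish on $\mathcal I$, and $\Lambda=\chi/\chi(J)$. Since $[s]+[t]-[s+t]\in\mathcal B$, the function $s^\alpha/\chi(J)$ is convex.

If $\chi(J)<0$, the diagonal of its Hessian gives $\alpha\ge0$. If $\chi(J)>0$, it gives $\alpha_k\le0$ or $\alpha_k\ge1$ for each $k$. The minors of order two have the sign of $\alpha_k\alpha_l(1-\alpha_k-\alpha_l)$, so in this case only one coordinate is positive. In both cases choose $i$ with $\alpha_i$ largest. Then $z=\alpha_i-1$ has the sign of $\chi(J)$, as required.

Suppose now that $\alpha=e_i$. Extend $\Lambda$ linearly to $\mathcal A$ and put $\varphi(s)=\Lambda([s])$. This function is convex and homogeneous, and $\varphi(ts)-t_i\varphi(s)$ is linear in $s$. On the hyperplane $s_i=1$, the distributions $s_js_k\partial_j\partial_k\varphi$, $j,k\ne i$, are therefore invariant under multiplication. So they are constants $c_{jk}$. Comparing third derivatives gives $c_{jk}=0$ for $j\ne k$. Up to a linear function, then,

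$$\varphi(s)=\sum_{j\ne i}c_{jj}\,s_i\log(s_i/s_j),$$

where the $c_{jj}$ are nonnegative and not all zero. This is the case $z=0$. ∎

LEMMA 3. *Let $E,F$ be finite, with $R_\gamma(E)>R_\gamma(F)$ on $\sigma(\mathcal C)$. Then $WE\succeq_{\mathcal C}WF$ for some finite experiment $W$.*

PROOF. Put $\xi_0=E-F$. It suffices to find $W\in\mathcal A_+$ with $W\xi_0\in\mathcal P_0$, since multiplication by a suitable $[s]$ normalizes the mass. Suppose there is none.

By Zorn's lemma there is a maximal set $\mathcal P$, with $\mathcal P_0\subset\mathcal P\subset\mathcal I$, which is closed under addition and under multiplication by $\mathcal A_+$, and is disjoint from $\mathcal A_+\xi_0$. If neither $\xi$ nor $-\xi$ belonged to $\mathcal P$, maximality would give

$$W_1\xi_0=\pi_1+a_1\xi,\qquad W_2\xi_0=\pi_2-a_2\xi,$$

with $\pi_1,\pi_2\in\mathcal P$ and $a_1,a_2,W_1,W_2\in\mathcal A_+$. Then $(a_2W_1+a_1W_2)\xi_0\in\mathcal P$, which is impossible.

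Write $\xi\ge\eta$ for $\xi-\eta\in\mathcal P$. Any two elements of $\mathcal I$ are thus comparable, and $F\ge E$. Also $-J\notin\mathcal P$, since otherwise (5) gives $\mathcal P=\mathcal I$.

We shall find a $\gamma$ such that $A\ge B$ implies $R_\gamma(A)\ge R_\gamma(B)$ for finite experiments. Such a $\gamma$ lies in $\sigma(\mathcal C)$ and satisfies $R_\gamma(F)\ge R_\gamma(E)$, a contradiction.

For $a,b\in\mathcal A_+$ write $a\sqsubseteq b$ if $aJ\le bJ$. This is a total preorder. It respects sums and products, and agrees with the usual order on positive scalars.

*Case 1: $U\sqsubseteq c$ for some scalar $c$.* By (5), every $\xi\in\mathcal I$ lies between two real multiples of $J$. By totality,

$$\Lambda(\xi)=\inf\{c:\xi\le cJ\}=\sup\{c:cJ\le\xi\}$$

is linear and nonnegative on $\mathcal P$, with $\Lambda(J)=1$. Multiplying the defining inequalities by $[s]$ gives $\Lambda([s]\xi)=\Lambda([s]J)\Lambda(\xi)$. The function $\Lambda([s]J)$ is multiplicative in $s$, and locally bounded by (5). It is therefore of the form $s^\alpha$, and Lemma 2 applies.

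*Case 2: there is no such scalar.* Let $[\tau]$ be the largest of the $n$ summands of $U$. It exceeds every scalar. By (5), every $a\in\mathcal A_+$ lies below a power of $[\tau]$. Applying this to the inverse of a summand of $a$ shows that $a$ also lies above such a power.

Let $h(a)$ be the least integer with $a\sqsubseteq[\tau]^{h(a)}$. Then $h(a)+h(b)-2\le h(ab)\le h(a)+h(b)$, so $v(a)=\lim_q h(a^q)/q$ exists. The function $v$ is monotone, vanishes on scalars, and satisfies

$$v([\tau])=1,\qquad v(ab)=v(a)+v(b),\qquad v(a+b)=\max\{v(a),v(b)\}.$$

Since $v([s])$ is locally bounded above, $v([s])=\log s^\beta$, where $\beta\ne0$ and $\sum\beta_k=0$.

Let $A\ge B$ be finite experiments. Then $A^q\ge B^q\ge1$. By (5) there is an $a\in\mathcal A_+$, independent of $q$, such that

$$B^qJ\le UA^q-1=J+U\sum_{r<q}A^r(A-1)\le\Big(1+a\sum_{r<q}A^r\Big)J .$$

Applying $v$ and letting $q\to\infty$, we obtain

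$$v(B)\le\max\{v(A),0\}.\tag{6}$$

Apply (6) to the paddings of $[ts]+[ts']$ and $[t(s+s')]$, with $t^\beta$ large and $c\to0$. It gives $(s+s')^\beta\le\max\{s^\beta,s'^\beta\}$. This fails if two coordinates of $\beta$ are positive, because $\log s^\beta$ is strictly concave in those two variables. Hence $\beta$ is a positive multiple of some $e_i-w$. On experiments, $v$ is then a positive multiple of $R_{(i,w,\infty)}\ge0$, and (6) is the required monotonicity. ∎

THEOREM 1. *Formula (4) holds for every class $\mathcal C$, every identifiable $E$ and every $F$. If $\lambda_{\mathcal C}(E,F)<1$, then $E^M\succeq_{\mathcal C}F^M$ for all large $M$. If $\lambda_{\mathcal C}(E,F)>1$, this holds for no $M\ge1$.*

PROOF. Additivity gives $N_{\mathcal C}(M)\ge\lambda_{\mathcal C}M$. Take positive integers with $a/b>\lambda_{\mathcal C}$. By Lemma 1(b) there are finite $A\preceq E^a$ and $B\succeq F^b$ with $R_\gamma(A)>R_\gamma(B)$ on the spectrum. Take $W$ from Lemma 3, and $K$ with $E^K\succeq W$. Replacing one factor at a time gives

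$$E^{K+aq}\succeq WA^q\succeq_{\mathcal C}WB^q\succeq F^{bq}.$$

Hence $N_{\mathcal C}(M)\le K+a\lceil M/b\rceil$. ∎

## 3. f-dissimilarity and degenerate priors

In this section we relate the spectrum to the behaviour of $f$ under extreme prior weights. Let $\mathcal C^*$ be the closure, under locally uniform convergence on $O$, of the functions $cf_t+\ell$, where $c>0$, $f\in\mathcal C$, $t\in O$ and $\ell$ is linear.

We measure the nonlinearity of $f$ near $t$ by $m_f(t)=([t]J)(f)$. For any subgradient $u$ of $f$ at $t$,

$$m_f(t)=\frac1{n+1}\sum_k\big\{f(t+t_ke_k)-\langle u,t+t_ke_k\rangle\big\}.\tag{7}$$

All terms are nonnegative, and $t$ is interior to the cone spanned by the vectors $t+t_ke_k$. Thus $m_f$ vanishes identically only if $f$ is linear.

THEOREM 2. *Let $\gamma$ have $z\ne0,\infty$ and exponent $\alpha$. Then $\gamma\in\sigma(\mathcal C)$ iff there are a nonlinear $g\in\mathcal C^*$ and a constant $C$ such that*

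$$m_g(y)\le Cy^\alpha,\qquad y\in O.\tag{8}$$

PROOF. Assume (8). Writing $y=e^x$, put

$$\Lambda_\varepsilon(\xi)=\int_{\mathbb R^n}e^{-\varepsilon|x|}\,y^{-\alpha}\,\xi(g_y)\,dx .$$

By (5) and (8) the integral converges absolutely for $\xi\in\mathcal I$. It is nonnegative on $\mathcal P_0$ and positive at $J$. For $\xi\in\mathcal B$, a translation of $x$ shows that $\Lambda_\varepsilon([s]\xi)$ lies between the two numbers $e^{\pm\varepsilon|\log s|}s^\alpha\Lambda_\varepsilon(\xi)$.

By (5), therefore, $\Lambda_\varepsilon(\xi)/\Lambda_\varepsilon(J)$ stays bounded as $\varepsilon\to0$, for each $\xi\in\mathcal I$. Take a pointwise limit along a subnet. Since $\mathcal I=\mathcal B-\mathcal B$, this limit satisfies the conditions of Lemma 2, and it is nonnegative on $\mathcal P_0$. Triples with the same exponent $\alpha$ give positive multiples of $R_\gamma$, so $\gamma\in\sigma(\mathcal C)$.

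Conversely, let $\gamma\in\sigma(\mathcal C)$. We claim that no finite set $Y\subset O$ satisfies

$$m_f(t)\le\tfrac12\max_{y\in Y}y^{-\alpha}m_f(ty)\qquad\text{for all }f\in\mathcal C,\ t\in O.\tag{9}$$

Let $Y^r$ be the set of products of $r$ elements of $Y$. Iteration of (9) would give

$$\xi=\Big(2^{-r}\sum_{y\in Y^r}y^{-\alpha}[y]-1\Big)J\in\mathcal P_0 .$$

Commutativity gives $|Y^r|\le(r+1)^{|Y|}$. Hence $\xi(s^\alpha/z)=(2^{-r}|Y^r|-1)J(s^\alpha/z)$ is negative for large $r$. Writing $\xi=C(A-B)$, we obtain $A\succeq_{\mathcal C}B$ and $R_\gamma(A)<R_\gamma(B)$. This proves the claim.

Choose a dense sequence $y_1,y_2,\dots$ in $O$ which contains $\mathbf 1$ and all products of outcome vectors of $U$. For each $r$, choose $f$ and $t$ violating (9) for $Y=\{y_1,\dots,y_r\}$. Subtract from $f_t$ a supporting linear function at $\mathbf 1$, and divide by $m_f(t)$. The resulting function $g_r$ satisfies

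$$g_r\ge0,\qquad g_r(\mathbf 1)=0,\qquad m_{g_r}(\mathbf 1)=1,\qquad m_{g_r}(y_l)\le2y_l^\alpha\quad(l\le r).$$

Apply (5) to $\xi=c[s]+[\mathbf 1-cs]-1$. Since $cg_r(s)\le\xi(g_r)$, the sequence $g_r(s)$ is bounded for each $s$. By convexity a subsequence converges locally uniformly. Its limit is nonlinear and satisfies (8). ∎

For $z=\infty$ the following necessary condition will suffice.

LEMMA 4. *Let $\gamma=(i,w,\infty)\in\sigma(\mathcal C)$. Then there are no finite set $Y\subset\{L_\gamma<0\}$ and constant $C$ such that $m_f(t)\le C\sum_{y\in Y}m_f(ty)$ for all $f\in\mathcal C$ and $t\in O$.*

PROOF. Otherwise put $a=C\sum_{y\in Y}[y]$. Then $(aU+1)-(a+U)=(a-1)J\in\mathcal P_0$. The maximum of $L_\gamma$ over the summands of $a+U$ is $R_\gamma(U)>0$, while over those of $aU+1$ it is smaller. Padding both with a small $c$ contradicts $\gamma\in\sigma(\mathcal C)$. ∎

As a first application, take $f(s)=\sum_ks_k\log(s_k/\sum_ls_l)$. Then $E\succeq_{\{f\}}F$ says that $E$ gives at least as much Shannon information as $F$ under every prior. This is the "more capable" order of [6].

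COROLLARY 1. *For Shannon information, the limit (4) is the largest ratio of Rényi divergences over ordered pairs of states and orders in $[1/2,1]$.*

PROOF. We have $\partial_k^2f=1/s_k-1/\sum_ls_l$. By (7), $m_f(t)$ lies between two positive multiples of the second largest coordinate of $t$. Lemma 4, with any single $y$, excludes $z=\infty$.

Let $g\in\{f\}^*$ be nonlinear. Along a subsequence defining $g$, the two largest weights belong to fixed states $j,l$, whence $m_g(y)\ge c\min(y_j,y_l)$ with $c>0$. So (8) forces $\alpha$ to be nonnegative and supported on $\{j,l\}$. Conversely, letting all other weights tend to zero gives a nonlinear $g$ with $m_g(y)\le C\min(y_j,y_l)$.

Closedness adds the pairwise points with $z=0$. Their mixtures cannot increase the ratio. Finally, an order $a<1/2$ gives the same ratio as order $1-a$ for the reversed pair. ∎

## 4. Characterization of the spectrum of a finite decision problem

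In this section $f$ has the form (2), and we identify a problem with its function. A problem is *trivial* if one action is best in all states, that is, if its function is linear.

DEFINITION 3. To *delete* a state $j$ is to set all payoffs in that state equal to zero. To *contract* $j$ is to retain only the actions which are best in state $j$, and then delete $j$. A *minor on $S$* is obtained by deleting or contracting the states outside $S$, one at a time and in any order. A nontrivial minor on $S$ is

(a) an *exclusion minor* if the deletion of any one state of $S$ makes it trivial;

(b) a *testing minor with apex $i\in S$* if it becomes trivial when $i$ is deleted, and also when any other state of $S$ is contracted.

A pair of states carrying a nontrivial minor is an *edge*.

The model for (a) is the task of naming one false hypothesis in $S$, with actions $-e_j$, $j\in S$. The model for (b) is a test of $i$ against the rest of $S$, with actions $0$ and $e_i-\sum_{j\in S\setminus\{i\}}e_j$. A nontrivial minor on two states is of both types.

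THEOREM 3. *Let $f$ be a finite decision problem, $\gamma=(i,w,z)$ and $S=S(\gamma)$.*

(a) *If $z<0$, then $\gamma\in\sigma(f)$ iff $f$ has an exclusion minor on $S$.*

(b) *If $0<z\le\infty$, then $\gamma\in\sigma(f)$ iff $f$ has a testing minor on $S$ with apex $i$.*

(c) *If $z=0$, then $\gamma\in\sigma(f)$ iff $\{i,j\}$ is an edge for every $j\in S\setminus\{i\}$.*

We prepare the proof with some observations. Up to linear functions, the deletion and contraction of $j$ are the limits of $f_t$ as $t_j\to0$ and $t_j\to\infty$. Hence all minors belong to $\{f\}^*$, and their functions $m$ are the corresponding limits of $m_f$.

Let $\delta>0$ be a lower bound for the nonzero differences between payoffs in the same state. Split the states into ordered groups $S_1,S_2,\dots$, and put $\mathcal U_1=\mathcal U$. As long as some action of $\mathcal U_q$ is best within $\mathcal U_q$ in all states of $S_q$, let $\mathcal U_{q+1}$ be the set of such actions. This amounts to contracting $S_q$. We call the procedure *reduction*. Either it ends with a single action, or it stops at a group $S_q$ on which $\mathcal U_q$ is a nontrivial minor.

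There is a constant $K_0=K_0(\mathcal U)$ with the following property. If the coordinates of $\log s$ in each group exceed those in later groups by at least $K_0$, then all actions optimal at $s$ survive the reduction. Indeed, compared with a retained action, a discarded one loses at least $\delta$ in a state of the current group and can gain only in later groups.

LEMMA 5. *Every sequence $t_r\in O$ has a subsequence along which either $f_{t_r}$ is eventually linear on each compact set, or $c_rf_{t_r}+\ell_r\to g_t$ for some $c_r>0$, linear functions $\ell_r$, $t\in O$ and nontrivial minor $g$.*

PROOF. Arrange that all ratios of coordinates converge in $[0,\infty]$. Group the states by order of magnitude, and reduce. If one action remains, the first alternative holds. If the reduction stops at $S_q$, subtract the common payoffs in the earlier groups and divide by a coordinate of $t_r$ in $S_q$. The later groups disappear in the limit. ∎

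Consequently every nonlinear member of $\{f\}^*$ is, up to a linear function, a positive multiple of such a $g_t$. To compare the two normalizations, evaluate an element of $\mathcal I$ which does not vanish on $g_t$.

PROOF OF THEOREM 3. *Sufficiency.* In an exclusion minor $g$, for each $j\in S$ some action is best in all the other states. Thus $g$ differs from a linear function by at most $C\min_{j\in S}s_j\le Cs^\alpha$. Theorem 2 applies.

Let $g$ be a testing minor. Some action is best in all states of $S\setminus\{i\}$. For each $j\in S\setminus\{i\}$, some action $b^j$ dominates all the actions best in state $j$. It follows that $b^j$ is best throughout $S\setminus\{i\}$, and that all the $b^j$ equal one action $b$. An action not dominated by $b$ is strictly worse than $b$ in every state of $S\setminus\{i\}$.

Hence $0\le g(s)-\langle b,s\rangle\le Cs_i$, and this difference vanishes unless $s_j\le Cs_i$ for all $j\in S$. For $0<z<\infty$ it is therefore at most $C's^\alpha$, and Theorem 2 applies again. The cases $z=\infty$ and $z=0$ follow from closedness and the identity $R_{(i,w,0)}=\sum_jw_jR_{(i,e_j,0)}$.

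*Necessity for $z\ne0$.* Let $\gamma\in\sigma(f)$. There is a nontrivial minor $g$ satisfying

$$m_g(y)\le\psi(y),\qquad y\in O.\tag{10}$$

Here $\psi(y)=Cy^\alpha$ for finite $z$. For $z=\infty$, $\psi$ equals $0$ on a set $\{L_\gamma<c\}$ and $\infty$ elsewhere.

For finite $z$ this follows from Theorem 2 and Lemma 5. For $z=\infty$, take a dense sequence $y_l$ in $\{L_\gamma<0\}$. Lemma 4 supplies $t_r$ with $m_f(t_r)>r\sum_{l\le r}m_f(t_ry_l)$. The second alternative of Lemma 5 must hold, and its limit satisfies $m_g(ty_l)=0$ for all $l$.

Choose a nontrivial minor satisfying (10) on a smallest possible set $S'$. If $z<0$, letting $y_j\to0$ shows that the deletion of any $j\in S$ is trivial. If $z>0$, letting $y_i\to0$ shows that the deletion of $i$ is trivial, and letting $y_j\to\infty$ shows that the contraction of any $j\in S\setminus\{i\}$ is trivial. In particular $S\subset S'$. It remains to prove $S'=S$.

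Suppose that $j\in S'\setminus S$. Since $\psi$ does not depend on $y_j$, both the deletion and the contraction of $j$ satisfy (10). By minimality both are trivial. So one action $b$ is best in all states other than $j$, and one action $a$ dominates those best in state $j$. As $g$ is nontrivial, $a_k<b_k$ for some $k\ne j$.

Fix all coordinates of $y$ except $y_j$. The optimal actions pay $b_k$ in state $k$ when $y_j$ is small, and at most $a_k$ when it is large. At some intermediate value, two optimal actions differ in state $k$. There (7) gives $m_g(y)\ge\delta y_k/(n+1)$. Thus $\psi(y)\ge\delta y_k/(n+1)$ on all of $O$. This is impossible, since either $\alpha\ne e_k$ or $\psi$ has zeros.

*Necessity for $z=0$.* Let $\gamma\in\sigma(f)$, and suppose that $\{i,j\}$ is not an edge. We show that $w_j=0$.

The function $\varphi(s)=s_iL_\gamma(s)$ is a locally uniform limit of positive combinations of the $f_t$, plus linear functions. Otherwise the Hahn–Banach theorem would give a separating signed measure with compact support in $\{s_i=1\}$. Its positive and negative parts, after padding, would be experiments contradicting $\gamma\in\sigma(f)$.

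Use the coordinates $s=e^x$, $x_i=0$, and the cubes $Q_H=[-H,H]^{n-1}$. With $\kappa=12n+1$, define for convex homogeneous $G$

$$\Phi_1(G)=\int_{Q_H}\big\{\partial_iG(e^x)-\partial_iG(e^{x+He_j})\big\}dx,\qquad \Phi_2(G)=\sum_{k\ne i}\int_{Q_{\kappa H}}s_k^2\,\partial_k^2G\,dx .$$

On each line in direction $k$, the last integral is read as $\int s_k\,d(\partial_kG)$, the increment of $s_k\partial_kG-G$. Both functionals vanish on linear functions. They pass to the limit $\varphi$, because subgradients converge locally uniformly when the limit is smooth. We have $\Phi_1(\varphi)=w_jH(2H)^{n-1}$ and $\Phi_2(\varphi)=(2\kappa H)^{n-1}$. It therefore suffices to prove, for large $H$ and with $C$ independent of $H$ and $t$, that

$$\Phi_1(f_t)\le C\log H\cdot\Phi_2(f_t).\tag{11}$$

We may take $t_i=1$, and work with $f$ on the cubes translated by $\log t$. The function $V=\partial_if$ is the payoff of the optimal action in state $i$, so it is bounded. If the optimal payoff in state $k$ changes at a point $s$ of a line in direction $k$, that line contributes at least $\delta s_k$ to $\Phi_2$.

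When all coordinates of $x$ are at least $K_0$ apart, the optimal action is the lexicographic maximum for their decreasing order. Exchange two neighbours $k,l$ in this order, and consider the minor on $\{k,l\}$ obtained by contracting their predecessors and deleting the rest. If it is trivial, the action does not change. Otherwise its payoffs in both $k$ and $l$ change. The payoffs of the predecessors never change.

Let $K=\log H\ge2K_0$. Outside a set of volume at most $CKH^{n-2}$, the coordinates are pairwise at least $K$ apart at both $x$ and $x+He_j$. Along such a segment, $j$ overtakes other states one at a time. Overtaking $i$, or a state below $i$, does not change the lexicographic payoff in state $i$. So if $V$ differs at the endpoints, the action changes when $j$ overtakes a state above $i$. The payoff in state $j$ then changes at a point with $s_j\ge e^{K-K_0}$. Integrating over the lines gives

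$$\Phi_1(f_t)\le CHe^{-K}\Phi_2(f_t)+CKH^{n-2}.\tag{12}$$

If $V$ is constant on the translated cube $Q_{2H}$, then $\Phi_1(f_t)=0$. Otherwise we claim that $\Phi_2(f_t)\ge cH^{n-2}$, which together with (12) proves (11).

Split the ordered coordinates of $\log t$ into groups at the gaps exceeding $5H$, and reduce. Since $V$ is not constant, the reduction stops at a group $S_q$ which contains $i$ or precedes it. Choose a minimal $T\subset S_q$ having no common best action within $\mathcal U_q$. Choose distinct $k,l\in T$, with $l=i$ if $i\in T$.

Order the states as follows: the earlier groups, then $T\setminus\{k,l\}$, then $\{k,l\}$, then the rest of $S_q$, then the later groups. By minimality of $T$, the resulting minor on $\{k,l\}$ is nontrivial. Also $k\ne i$, and $i$ either equals $l$ or follows this pair.

Within sup-distance $12nH$ of $\log t$ there is a point $x^0$ with this order, with $x^0_k=x^0_l$ and all other consecutive gaps at least $H$. To obtain it, replace each coordinate by the largest in its group, subtract $H$ times its position (giving $k$ and $l$ the same position), and normalize $x^0_i=0$. On every line in direction $k$ passing within $H/4$ of $x^0$, the payoff in state $k$ changes between $x_k=x_l-K_0$ and $x_k=x_l+K_0$. There $s_k\ge e^{-K_0}$. Thus $\Phi_2(f_t)\ge\delta e^{-K_0}(H/2)^{n-2}$, as claimed. ∎

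## 5. Subfamilies and the number of actions

We can now say exactly when pairs, or subfamilies of any given size, are enough. For a nontrivial finite decision problem, let $d(f)$ be the largest size of a set carrying an exclusion minor or a testing minor.

THEOREM 4. *Let $f$ be a nontrivial finite decision problem, and let $k\ge2$.*

(a) *If $k\ge d(f)$, the maximum in (4) is attained with $|S(\gamma)|\le k$. It is thus determined by the subfamilies of at most $k$ distributions.*

(b) *If $k<d(f)$, then for every $C$ there are finite identifiable experiments $E,F$ with $\lambda_{\{f\}}(E,F)>C$ whose restrictions to each set of $k$ states coincide, up to a relabelling of outcomes.*

*In particular, pairs always determine (4) iff $f$ has neither an exclusion minor nor a testing minor on three states.*

PROOF. Part (a) follows from Theorem 3, since at $z=0$ the ratio for a mixture is at most the largest ratio for its edges.

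For (b), Theorem 3 and closedness give a set $S$ of size $k+1$ and a point $\gamma=(i,w,z)\in\sigma(f)$ with $w$ uniform on $S\setminus\{i\}$, where either $z=-k/(k+1)$ or $z=\infty$. By Theorem 3 again, $S$ itself carries an exclusion or testing minor. This accounts for the last assertion.

For $T\subset S$, let $s_T$ have coordinates $\varepsilon$ in $T$ and $1$ elsewhere. Let $a_+$ and $a_-$ be the sums of $[s_T]$ over the sets of even and odd size. If a state $j\in S$ is ignored, the map $T\mapsto T\triangle\{j\}$ matches their summands. Hence they have the same mass and the same restrictions to any $k$ states.

Suppose that $z<0$. Divide coordinatewise by the common mass to obtain experiments $E_+$ and $E_-$. Their affinities $\int p^\alpha d\mu$ are at least $2^{-k}$ and at most $2\varepsilon^{1/(k+1)}$, respectively. As $\varepsilon\to0$, $R_\gamma(E_+)$ stays bounded while $R_\gamma(E_-)\to\infty$.

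Suppose that $z=\infty$, and put $h=\log(1/\varepsilon)$. Then $L_\gamma(s_T)=h$ for $T=S\setminus\{i\}$, and $L_\gamma(s_T)\le h-h/k$ for every other $T$. Choose $t$ with $L_\gamma(t)=-h+h/k$, and pad $[t]a_+$ and $[t]a_-$ with the same small $c$. One of the resulting experiments has $R_\gamma\le1$, and the other has $R_\gamma\ge h/k$.

In either case, multiplying both experiments by $U$ makes them identifiable, preserves the agreement of their restrictions, and leaves the ratio unbounded. ∎

*Remark 1.* Suppose that each state has a unique best action, not the same for all states. Every contraction is then trivial. Exclusion minors occur only on pairs with different best actions. Testing minors occur exactly when the states of $S\setminus\{i\}$ share a best action different from that of $i$. So $d(f)-1$ is the largest number of states sharing a best action. Pairwise distances therefore suffice for classification with arbitrary positive error costs, and fail as soon as one of the competing hypotheses is composite.

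*Remark 2.* Suppose that an action is a list of $\ell$ states, $1\le\ell<n$, with payoff $1$ if it contains the true state and $0$ otherwise. Each contraction uses up one place in the list. Exclusion minors occur exactly on the sets of size $2,\dots,\ell+1$, and testing minors only on pairs. The problem is thus governed by the pairwise Rényi divergences together with Matusita's weighted affinities of at most $\ell+1$ distributions.

Finally, let $\mathcal C_k$ be the class of all problems with at most $k$ actions. Here one sample size must serve all payoffs and all priors at once.

THEOREM 5. *For $k\ge2$,*

$$\sigma(\mathcal C_k)=\{\gamma:z\ge0\}\cup\{\gamma:z<0,\ |S(\gamma)|\le k\}.$$

PROOF. The two model problems following Definition 3 show that the right-hand side is contained in the spectrum.

Conversely, let $\gamma\in\sigma(\mathcal C_k)$ have $z<0$, and take $g$ from Theorem 2. It is a locally uniform limit of maxima of $k$ linear functions. Pass to a subsequence along which each of the $k$ payoff vectors either converges or tends to infinity in norm. Subgradients stay locally bounded, so on any compact set the divergent vectors eventually cease to be optimal. Hence $g$ is itself a problem with at most $k$ actions.

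By Theorem 2, $\gamma\in\sigma(g)$. By Theorem 3, $g$ has an exclusion minor on $S(\gamma)$. For each $j\in S(\gamma)$ this minor has an action best in all states except $j$. These actions are distinct because the minor is nontrivial. Thus $|S(\gamma)|\le k$. ∎

COROLLARY 2. *For identifiable $E$, the limit (4) for problems with $n$ actions equals the limit for all f-dissimilarities. For every $2\le k<n$ and every $C$, there are finite experiments $E,F$, with $E$ identifiable, such that*

$$\lambda_{\mathcal C_k}(E,F)<1,\qquad\lambda_{\mathcal C_{k+1}}(E,F)>C .$$

PROOF. The first assertion holds because $\sigma(\mathcal C_n)=\Gamma$. For the second, take $E_\pm$ from the proof of Theorem 4, and put

$$F=E_-,\qquad E=E_+G,\qquad G=\frac12[\mathbf 1]+\frac1{2(1+n\eta)}\sum_j[e_j+\eta\mathbf 1].$$

All pairwise Kullback–Leibler divergences of $G$ tend to infinity as $\eta\to0$. For given $\varepsilon$ we may thus choose $\eta$ so that $R_\gamma(G)>R_\gamma(F)$ whenever $z\ge0$. If $|S(\gamma)|\le k$, then $R_\gamma(E_+)=R_\gamma(F)$ and $R_\gamma(G)>0$. Hence $\lambda_{\mathcal C_k}(E,F)<1$.

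Every affinity of $G$ with $z<0$ is at least $1/2$. At the equally weighted affinity of the $k+1$ states of $S$, therefore, $R_\gamma(E)$ stays bounded as $\varepsilon\to0$, while $R_\gamma(F)\to\infty$. ∎

## REFERENCES

[1] Blackwell, D. (1953). Equivalent comparisons of experiments, *Ann. Math. Statist.*, **24**, 265–272.

[2] Farooq, M. U., Fritz, T., Haapasalo, E. and Tomamichel, M. (2024). Matrix majorization in large samples, *IEEE Trans. Inf. Theory*, **70**, 3118–3144.

[3] Fritz, T. (2021). Abstract Vergleichsstellensätze for preordered semifields and semirings II, arXiv:2112.05949.

[4] Györfi, L. and Nemetz, T. (1978). f-dissimilarity: a generalization of the affinity of several distributions, *Ann. Inst. Statist. Math.*, **30**, A, 105–113.

[5] Haapasalo, E. (2026). Multivariate majorization of continuous statistical experiments, arXiv:2606.31296.

[6] Körner, J. and Marton, K. (1977). Comparison of two noisy channels, *Topics in Information Theory*, North-Holland, 411–423.

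[7] Matusita, K. (1967). On the notion of affinity of several distributions and some of its applications, *Ann. Inst. Statist. Math.*, **19**, 181–192.

[8] Moscarini, G. and Smith, L. (2002). The law of large demand for information, *Econometrica*, **70**, 2351–2366.

[9] Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again, *Econometrica*, **89**, 475–506.

[10] Park, H.-Y. and Lee, S.-H. (2026). Optimal regret exponents for Bayesian statistical decision problems, arXiv:2606.08895.

[11] Strassen, V. (1988). The asymptotic spectrum of tensors, *J. Reine Angew. Math.*, **384**, 102–152.

[12] Torgersen, E. (1991). *Comparison of Statistical Experiments*, Cambridge University Press.

[13] Toussaint, G. T. (1974). Some properties of Matusita's measure of affinity of several distributions, *Ann. Inst. Statist. Math.*, **26**, 389–394.
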